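# Depth Bounds for Domain-Lifted Sampling with Tree Constraints and with Three Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Once a sentence has a polynomial-time model sampler, how shallow can the sampler be made? We study this question for non-uniform Boolean circuits that turn fair coins into a model on $\{1,\dots,n\}$. Wang et al. (2022) gave polynomial-time samplers for universal two-variable logic with cardinality constraints and a tree constraint. We show that this fragment can be sampled with exponentially small error in polynomial size and *constant* depth, using unbounded fan-in. With counting quantifiers, depth $O(\log\log n)$ suffices.

We then prove two unconditional lower bounds. The first is for a two-variable sentence with counting quantifiers and a tree constraint. Any sampler for it that outputs only models, with error bounded away from 1, has an output bit depending on $n^{\Omega(1)}$ coins. Without the tree constraint, polylogarithmically many suffice. The second is for a universal three-variable sentence whose models can be counted and uniformly sampled in polynomial time. Polynomial-size samplers for it need depth $\Theta(\log n/\log\log n)$.

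## Introduction

The *first-order sampling* problem asks for a random model of a fixed sentence $\Gamma$ on the domain $[n]=\{1,\dots,n\}$. Wang et al. (2022) solved it in polynomial time for $\mathbf{UFO}^2$, the sentences $\forall x\forall y:\psi(x,y)$ with $\psi$ quantifier-free, even under cardinality constraints and a tree constraint. Their motivating example is a uniformly random 2-coloured tree with colour classes of prescribed sizes.

Their algorithm settles the pairs of elements one after another, each time counting the completions of its earlier choices. Long chains of dependence may seem unavoidable, because both kinds of constraint are global. Neither can even be *checked* in polynomial size and constant depth.

In this paper, we bound how much of this dependence is needed. We view a sampler as a circuit, and call it *sound* if it never outputs a non-model.

- **$\mathbf{UFO}^2$ with constraints.** The whole fragment of Wang et al. has sound samplers of polynomial size, exponentially small error and constant depth, with unbounded fan-in. The depth does not depend on the sentence (Theorem 1).
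- **Counting quantifiers.** The same holds for the two-variable fragment with counting, $\mathbf C^2$, in depth $O(\log\log n)$ (Theorem 2).
- **The tree constraint is not local.** For one $\mathbf C^2$ sentence with a tree constraint, a sound sampler whose output bits each depend on at most $n^{1/220}$ coins has error $1-o(1)$. With bounded fan-in, its optimal depth for sound sampling is $\Theta(\log n)$ (Theorem 3).
- **Three variables are harder.** One universal three-variable sentence, with ternary predicates but no equality, weights or constraints, needs depth $\Theta(\log n/\log\log n)$ in polynomial size, even with unbounded fan-in and without soundness (Theorem 4).

Theorems 2 and 4 separate two variables from three without any complexity assumption. To our knowledge, the previous such separations for lifted counting and sampling are conditional.

## Related Work

Polynomial-time sampling was extended to $\mathbf{FO}^2$, and then to $\mathbf C^2$ with cardinality constraints, by Wang et al. (2023; 2024). These samplers are also sequential. The known obstacles to going further rest on assumptions about $\#\mathsf P_1$ or about spectra (Beame et al. 2015; Wang et al. 2024). Meng et al. (2026) prove an unconditional lower bound for compiling $\mathbf{FO}^2$ into DNNF, which concerns representing all models rather than generating one.

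Our framework is the complexity of distributions (Viola 2012). Permutations can be sampled in constant depth (Matias and Vishkin 1991; Hagerup 1991), whereas good codes cannot (Lovett and Viola 2012; Beck, Impagliazzo, and Lovett 2012). Theorem 4 follows the idea of Lovett and Viola of setting sensitivity against isoperimetry. It uses the Pascal-triangle code studied by Newman and Moore (1999) and Yoshida (2013). Our upper bounds draw on the random-walk construction of trees (Broder 1989; Aldous 1990) and on the recursive method (Flajolet, Zimmermann, and Van Cutsem 1994).

Three lines of work are close to Theorem 3.

- Locality lower bounds for Hamming slices are at most logarithmic (Viola 2012; Kane, Ostuni, and Wu 2024).
- Alekseev et al. (2025) prove lower bounds for sampling a permutation written as an array. For a permutation written as a relation, no polynomial locality bound holds (Proposition 1).
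- Raz and Spieker (1995) and Zhang (2026) bound the nondeterministic communication needed to certify a single cycle. Such bounds are at most $O(n\log n)$ bits, and two halves of a local sampler can share more coins than that.

## Background

### First-Order Logic

Two-variable sentences use unary and binary predicates. A *U-type* specifies all atoms on one element. A *B-type* specifies all atoms involving both members of an ordered pair of distinct elements.

A *weighting* gives each predicate non-negative weights for its true and its false ground atoms. The weight of a model is the product over all ground atoms. A *cardinality constraint* is any condition on the numbers of true atoms of the predicates. The *tree constraint* $\mathsf T_R$ says that $R$ is the symmetric, irreflexive edge relation of a tree on the domain.

The *target distribution* picks a model satisfying the constraints with probability proportional to its weight. We consider only domain sizes for which the total weight is positive.

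### Circuits

Circuits have AND and OR gates of unbounded fan-in unless stated otherwise. Negations are free, size counts inputs and wires, and logarithms are binary. The *sensitivity* $\mathrm{sens}(f,\sigma)$ is the number of bits of $\sigma$ whose flip changes $f$.

We use the switching lemma in the following form (Rossman 2019; Harsha, Molli, and Shankar 2023). Let $f$ have depth $d$ and size $s\ge2$. Leave each input free with probability $p$, and fix the others uniformly. Then the restricted function has decision-tree depth at least $t$ with probability at most $(p(C_0\log s)^d)^t$, where $C_0$ is absolute.

Take $1/p=2(C_0\log s)^d$. If $\mathrm{sens}(f,\sigma)\ge t/p$, then at least $t$ sensitive bits stay free with probability at least $1/2$. Sensitivity is at most decision-tree depth, so

$$\mathbb P_\sigma\big[\mathrm{sens}(f,\sigma)\ge 2t(C_0\log s)^d\big]\le 2^{1-t}.\tag{1}$$

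We also use the edge-isoperimetric inequality (Harper 1964): at least $|A|\log(2^\ell/|A|)$ edges of the cube leave a set $A\subseteq\{0,1\}^\ell$.

### Markov Chains

Let $(X_t)_{t\le0}$ be a stationary irreducible finite chain with matrix $P$. For $v\ne X_0$, let $\mathrm{par}(v)$ be the state following the last visit to $v$. Then $\mathrm{par}$ is a tree rooted at $X_0$, and each rooted tree occurs with probability proportional to $\prod_{v\neq X_0}P(v,\mathrm{par}(v))$ (Anantharam and Tsoucas 1989). We call it the *last-exit tree*.

Kac's formula (Kac 1947) gives the following. If $E$ is an event of a stationary process and $\tau_k$ is the time of its $k$th recurrence, then $\mathbb E[\mathbf 1_E\,\tau_k]\le k$.

## Problem Statement

**Definition 1** (Circuit sampler)**.** *A sampler over $[n]$ is a circuit that maps a uniformly random bit string, the* seed, *to truth values for all ground atoms. Its* error *is the total variation distance from the target distribution. It is* sound *if every seed yields a model satisfying the constraints. It has* locality *$D$ if every output depends on at most $D$ seed bits.*

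The circuit may depend arbitrarily on $n$, so model counts can be hard-wired. Some error is generally unavoidable, since circuits produce only dyadic probabilities.

We need three standard building blocks. Values from a set of polynomial size are encoded with one wire per value.

**Lemma 1.** *The following can be sampled with error $\varepsilon$, in absolute constant depth and size polynomial in $M$ and $\log(1/\varepsilon)$, without ever producing an outcome of probability zero:*

1. *any distribution on $M$ outcomes, using $O(\log(M/\varepsilon))$ seed bits;*
2. *a uniform permutation of $[M]$;*
3. *a trajectory $Y_0,\dots,Y_M$ of any Markov chain, homogeneous or not, with a fixed number $q$ of states.*

*Proof.* (1) Compare a random binary number with the rounded cumulative probabilities.

(2) Order the elements by long random keys, breaking ties by index. Cut the resulting list into cycles, starting a new cycle at each element larger than all earlier ones. This is a bijection from orders to permutations. The image of $x$ is its successor, unless that is missing or starts a cycle, in which case the image is the largest element up to $x$. This rule is first-order in the two orders, so it has constant depth.

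(3) Assume $M$ is a power of two, and draw $(Y_0,Y_M)$. For every dyadic interval and every feasible pair of states at its ends, independently draw the state at its midpoint from the conditional distribution. Then $Y_t$ is found by descending through at most $\log M$ intervals. An OR over the $q^{\log M+2}$ possible sequences of states on this descent computes it. □

## Constant-Depth Sampling of $\mathbf{UFO}^2$ with Tree and Cardinality Constraints

**Theorem 1.** *There is an absolute constant $d_0$ with the following property. Every weighted $\mathbf{UFO}^2$ sentence with cardinality constraints and at most one tree constraint has, for all $0<\varepsilon<1/2$, sound samplers of error $\varepsilon$, depth $d_0$ and size polynomial in $n$ and $\log(1/\varepsilon)$.*

We treat the case with a tree constraint. Without one, the steps concerning the tree are omitted.

### Main Algorithm

Draw a model from the target distribution, and root its tree at a uniform element $r$. The *class* of an element consists of its U-type, its depth modulo 3, and whether it is $r$. The *cell* of $v\neq r$ consists of its class and the class of its parent. The root forms a cell of its own. The number $q$ of cells is bounded in terms of the sentence.

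Sort the elements stably so that classes and cells become intervals in a fixed order. Renaming the sorted model by a uniform permutation restores the target distribution.

The *census* of a sorted model lists the cell sizes. For every two classes, possibly equal, it also lists the multiplicity of each B-type among their tree pairs and among their non-tree pairs. Pairs are read in increasing order. There are polynomially many censuses.

A census prescribes for each $v\ne r$ a class $\mathrm{Par}(v)$ containing its parent. Call a tree rooted at $r$ *admissible* if it obeys these prescriptions.

**Lemma 2.** *Given a census of positive probability, the tree is uniform among admissible trees. Given also the tree, the prescribed B-types are arranged uniformly and independently on the tree pairs and on the non-tree pairs of each two classes.*

*Proof.* All admissible trees have the prescribed depths modulo 3 and the same number of edges between any two classes. Hence they all have equally many arrangements.

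In an arrangement, each pair receives U-types and a B-type that occur together in some model, so $\psi$ holds. The relation $R$ is the chosen tree. The census fixes all predicate cardinalities, so the constraints hold and all these models have equal weight. □

**Algorithm 1: Constant-Depth Model Sampler**

1. Draw a census.
2. Draw a uniform admissible tree as a last-exit tree.
3. Arrange the B-types on fixed slots, and transfer them to the pairs.
4. Rename the elements by a uniform permutation.

### Complexity

**Trees.** Consider the chain that moves from $v\neq r$ to a uniform element of $\mathrm{Par}(v)$, and from $r$ to a uniform element of $[n]$. It is irreducible because an admissible tree exists. All admissible trees have the same product of transition probabilities. So, given $X_0=r$, the last-exit tree is uniform among them.

The set $\mathrm{Par}(v)$ is a union of cells and depends only on the cell of $v$. Hence the sequence of cells is a $q$-state Markov chain. Given this sequence, the $X_t$ are independent and uniform in their cells. Lemma 1 therefore samples $X_{-T},\dots,X_0$ conditioned on $X_0=r$.

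From any element, $r$ can be reached in fewer than $q$ moves, and $r$ has a loop. So every $q$-step transition probability is at least $n^{-q}$. The conditional probability that some element is never visited is then at most

$$n^{q+1}(1-n^{-q})^{\lfloor T/q\rfloor}.$$

This is below $\varepsilon/2$ for some $T$ polynomial in $n$ and $\log(1/\varepsilon)$. If an element is missed, we output a fixed admissible tree. Otherwise,

$$\mathrm{par}(v)=u\iff\bigvee_t\Big(X_t=v\wedge X_{t+1}=u\wedge\bigwedge_{t'>t}X_{t'}\ne v\Big),$$

which has constant depth.

**B-types.** The non-tree pairs form a random set, and we must index it without counting. This is the purpose of the depths modulo 3. Classes with equal residues have no tree pairs. Between classes with different residues, all tree edges run in one direction, say from children in $V$ to parents in $V'$.

Let $V_0\subseteq V$ be the cell whose parents lie in $V'$, and let $u_0=\min V'$. In each row $v\in V_0$ of $V\times V'$, exchange the entries in columns $\mathrm{par}(v)$ and $u_0$. This constant-depth bijection sends the tree pairs to the fixed set $V_0\times\{u_0\}$, and the other pairs to its complement. We arrange the B-types on these two fixed sets by uniform permutations and undo the exchange.

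*Proof of Theorem 1.* Build steps 2 and 3 for every census in parallel, and let step 1 select one result. Lemma 2 gives correctness. There are polynomially many uses of Lemma 1, so their errors can be made to total at most $\varepsilon/2$. No outcome of probability zero is drawn, so the sampler is sound. The sentence affects the number of parallel components but not their depth. □

### Counting Quantifiers

**Theorem 2.** *Every weighted $\mathbf C^2$ sentence with cardinality constraints and at most one tree constraint has, for all $0<\varepsilon<1/2$, sound samplers of error $\varepsilon$, depth $O(\log\log n)$ and size polynomial in $n$ and $\log(1/\varepsilon)$.*

*Proof.* All predicates added below have neutral weights.

*Layers.* Add predicates $\preceq$ and $\mathit{Next}$. Call a structure *layered* if $\preceq$ is a total preorder and $\mathit{Next}(x,y)$ says that the layer of $y$ immediately follows that of $x$. On layered structures, replace $\mathsf T_R$ by the following $\mathbf C^2$ conditions:

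- the first layer has one element;
- $R$ is symmetric and joins only consecutive layers;
- every element outside the first layer has exactly one neighbour in the previous layer.

Each original model has exactly $n$ expansions, one per root. If there is no tree constraint, require a single layer.

*Summaries.* Name every quantified subformula by a fresh unary predicate, as in Scott's normal form. Each model expands uniquely. Let $K\ge 1$ exceed all counting thresholds.

The *colour* of an ordered pair consists of its B-type and the two U-types. The *star* of $x$ consists of its U-type and, for each colour, the number of pairs $(x,y)$ of that colour, capped at $K$. The *summary* of a structure lists the star of each element and the number of pairs of each colour. It determines the truth of the sentence, the cardinalities and the weight.

A *square piece* is a layered structure on a set $V$. A *rectangular piece* gives U-types to two disjoint sets and B-types to the pairs between them. Summaries of pieces count only pairs within the piece. A *task* is to sample a uniform piece with a given summary. Up to renaming, there are polynomially many tasks. It suffices to draw a task on $[n]$, solve it, and rename uniformly.

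*Splitting.* Split a rectangular piece by halving each side uniformly at random, which gives four subpieces. Split a square piece into the layers $V_1$ before its median layer, a uniformly random halving $V_2,V_3$ of the median layer, and the later layers $V_4$. This gives four square and six rectangular subpieces. Empty parts are dropped. The *record* of a split is the partition together with the summaries of the subpieces.

We claim that, given the record, the subpieces are independent and uniform with their summaries. Replace them by any pieces with the same summaries. Capped counts determine capped sums, so the overall summary is unchanged.

In the square case we must also check the layers. The summary of a square subpiece identifies its first and last layers. In each rectangular subpiece, the $\preceq$ atoms are constant. Its $\mathit{Next}$ atoms are all false, or depend only on the endpoint in $V_1$, or depend only on the endpoint in $V_4$. Stars record which colours are absent, so the replacement preserves all these atoms.

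The result is therefore layered, with the same median layer, and it is split by the same partition with the same probability. This proves the claim.

The distribution of the record is invariant under the group of permutations preserving stars and sides. A record consists of a bounded label for each element and boundedly many counts, so there are polynomially many orbits. To solve a task, draw an orbit, solve the subtasks of a fixed representative, and apply a uniform element of the group. The group is a product of symmetric groups, so Lemma 1 applies. Pieces whose sets are singletons are determined by their summaries.

*The circuit.* The recursion has $O(\log n)$ levels and branching at most 10, so it has polynomially many nodes. Make the draws for every node and every task in advance.

An *address* consists of a node, a task and a pair of its elements. The draws determine, in constant depth, the address at a child node from which this pair takes its B-type. Terminal addresses point to themselves. Each output is found by following $O(\log n)$ pointers among polynomially many addresses. Pointer doubling does this in depth $O(\log\log n)$. Error and soundness follow as in Theorem 1. □

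## A Lower Bound for Tree Constraints

The samplers above use gates of large fan-in. We now show that the tree constraint can force an output to depend on many coins. Let $\Gamma_\circ$ be

$$
\begin{aligned}
&\forall x\exists^{=1}y:S(x,y)\ \wedge\ \forall x\exists^{=1}y:S(y,x)\ \wedge\ \exists^{=1}x:M(x)\ \wedge\\
&\forall x\forall y:R(x,y)\leftrightarrow\big((S(x,y)\wedge\neg M(x))\vee(S(y,x)\wedge\neg M(y))\big),
\end{aligned}
$$

with all weights 1. Its models are permutations $S$ with one marked element. The constraint $\mathsf T_R$ holds exactly when $S$ is a single cycle.

**Proposition 1.** *Without the tree constraint, $\Gamma_\circ$ has sound samplers of error $\varepsilon$ and locality $O(\log^2n\cdot\log(n/\varepsilon))$.*

*Proof.* We use the decomposition of a contingency table into $2\times2$ tables (Lancaster 1949). Split $[n]$ by a balanced binary tree of intervals, and let $c(I,J)=|S\cap(I\times J)|$. These counts are known when $I$ or $J$ is the root.

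Process the pairs of internal nodes from the top down. For $I,J$ with children $I_a,J_b$, use fresh seed bits to draw the four counts $c(I_a,J_b)$, given their margins, with the hypergeometric probability

$$\frac{\prod_a c(I_a,J)!\ \prod_b c(I,J_b)!}{c(I,J)!\ \prod_{a,b}c(I_a,J_b)!}.$$

The result is always a permutation matrix. In the product of these probabilities, $c(I,J)!$ cancels unless each of $I,J$ is the root or a leaf. What remains is $1/n!$.

The atom $S(u,v)$ depends only on the $O(\log^2n)$ draws with $u\in I$ and $v\in J$. Each needs $O(\log(n/\varepsilon))$ bits. One more draw gives $M$, and each atom of $R$ is determined by four other atoms. □

**Theorem 3.** *For all large $n$, every sound sampler for $\Gamma_\circ\wedge\mathsf T_R$ of locality at most $n^{1/220}$ has error greater than $1-n^{-1/220}$. Consequently, with fan-in two and any fixed error in $(0,1)$, the optimal depth of a sound sampler is $\Theta(\log n)$.*

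The proof follows the cycle by a Markov chain that remembers only the seed bits behind the current arc. We show that many steps of this chain forget almost everything. This forces a short closed walk, which we turn into a seed whose output has a short cycle.

Suppose that a sampler contradicts the first statement. Set

$$D=\lceil n^{1/220}\rceil,\qquad \Lambda=D^{15},\qquad m=\Lambda^4,\qquad \theta=\Lambda^{-3},\qquad N=4Dm/\theta=4D^{106}.$$

The sampler is sound, has locality $D$, and has error at most $1-1/D$. For an *arc* $e=(v,u)$ with $v\ne u$, write $F_e$ for the output $S(v,u)$.

### Seed Bits and Labels

A seed bit is *heavy* if more than $Dn$ arcs depend on it. There are at most $n$ heavy bits. Let $J_e$ be the set of non-heavy bits on which $F_e$ depends.

Two arcs *interact* if their sets $J_e$ meet. Each arc interacts with at most $D^2n$ arcs. A sequence of arcs is *generic* if no two non-consecutive terms interact.

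The *label* $L_v$ is the set of bits that lie in $J_e$ for at least $n/D^3$ arcs $e$ incident with $v$. A bit lies in at most $2D^4$ labels, so each $J_e$ meets at most $2D^5$ labels. Consecutive arcs $(w,v),(v,u)$ form a *clean* pair if $J_{(w,v)}\cap J_{(v,u)}\subseteq L_v$.

For a fixed setting of the heavy bits, let $\hat p(v,u)$ be the maximum, over assignments to $L_v\cup L_u$, of the conditional probability that $F_{(v,u)}=1$. Call $e$ *diffuse* if $\hat p(e)\le D^{11}/n$.

**Lemma 3.** *For every setting of the heavy bits, at most $9n^2/D$ arcs are not diffuse.*

*Proof.* Let $p(e)=\mathbb P[F_e=1]$, so that $\sum_ep(e)=n$. Define $p'(v,u)$ like $\hat p(v,u)$, but conditioning only on $L_v$.

Let $\mathrm{Out}(v,u)$ consist of $(v,u)$ and all arcs $e$ leaving $v$ for which $J_e$ meets $L_u$. By soundness, exactly one arc leaving $v$ is present. So $\sum_{e\in\mathrm{Out}(v,u)}F_e$ equals 1 minus the sum over the other arcs leaving $v$, and does not depend on $L_u$. Hence

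$$\hat p(v,u)\le\sum_{e\in\mathrm{Out}(v,u)}p'(e).$$

Similarly, let $\mathrm{In}(v,u)$ consist of $(v,u)$ and all arcs $e$ entering $u$ for which $J_e$ meets $L_v$. The sum of these outputs does not depend on $L_v$, so $p'(v,u)\le\sum_{e\in\mathrm{In}(v,u)}p(e)$.

Each arc lies in at most $1+2D^5$ sets of each kind. Therefore $\sum_e\hat p(e)\le 9D^{10}n$, and the lemma follows. □

A walk $e_0,\dots,e_{2N}$ consists of $N$ *steps* $(e_{2i-2},e_{2i-1},e_{2i})$. A step is *good* if it is generic, both of its consecutive pairs are clean, and its middle arc is diffuse. Let $Z$ be the event that the walk is generic and at least $N/2$ of its steps are good.

**Lemma 4.** *For some setting of the heavy bits, the walk along the sampled cycle from a uniform starting element satisfies $Z$ with probability at least $1/(4D)$.*

*Proof.* Call a cycle *typical* if:

1. for every setting of the heavy bits, at most $n/16$ of its arcs are not diffuse;
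2. at most $n/32$ of its consecutive pairs are not clean;
3. at most $n/4$ starting elements give a non-generic walk.

A uniform cycle contains any $t<n$ given arcs with probability at most $(n-t)^{-t}$. Taking $t=\lceil n/16\rceil$, Lemma 3 shows that it violates condition 1 with probability at most $2^n\cdot O(1/D)^t$.

Given an arc $(w,v)$, at most $n/D^2$ arcs leaving $v$ form a non-clean pair with it. So condition 2 fails with probability $O(D^{-2})$, by Markov's inequality. Two non-consecutive arcs of the walk interact with probability $O(D^2/n)$. So condition 3 fails with probability $O(N^2D^2/n)=O(D^{-2})$.

The sampler therefore outputs a typical cycle with probability at least $1/D-O(D^{-2})\ge1/(2D)$.

On a typical cycle, each step has a non-clean pair or a non-diffuse middle arc with probability at most $1/8$. With probability at least $3/4$, at most half the steps have such a defect. By condition 3, $Z$ then holds with probability at least $1/2$. Average over the heavy bits. □

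We fix this setting of the heavy bits from now on.

### A Markov Chain on Certificates

A *state* is a pair $s=(e,\alpha)$, where $\alpha$ is an assignment to $J_e$ that makes $F_e=1$. From $s$, keep $\alpha$ and redraw all other non-heavy bits. Then move to the present arc leaving the head of $e$, together with its assignment. Thus the transition probability to $(e',\alpha')$, for $e'$ following $e$, is

$$Q(s,s')=\mathbb P[\alpha'\mid\alpha].$$

Exactly one present arc enters each element, so $\pi(e,\alpha)=\mathbb P[\alpha]/n$ is stationary.

A walk of states with generic arcs has stationary probability $\frac1n\mathbb P[\alpha_0\wedge\alpha_1\wedge\cdots]$, because each $J_{e_i}$ meets no earlier set except possibly $J_{e_{i-1}}$. This is also its probability along the sampled cycle. Hence the stationary chain satisfies $Z$ with probability at least $1/(4D)$.

Put $\Phi(s,t)=\pi(s)Q^2(s,t)$. The ends $s,t$ of a step determine its middle arc $(v,u)$, and so determine whether the step is good. In a good step, the end assignments $\alpha,\beta$ are independent, and the bits of $J_{(v,u)}$ that they fix lie in $L_v\cup L_u$. Therefore

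$$\Phi(s,t)=\tfrac1n\,\mathbb P[\alpha]\,\mathbb P[\beta]\,\mathbb P[F_{(v,u)}=1\mid\alpha,\beta]\le D^{11}\pi(s)\pi(t).\tag{2}$$

Call a state *safe* if the first $m$ steps from it form a generic walk with probability at least $1-\theta$.

**Lemma 5.** *There is a nonempty set $\mathcal G$ of pairs $(s,t)$, each with $t$ safe, such that*

$$0<\Phi(s,t)\le\Lambda\,a(s)\,b(t)\qquad\text{for all }(s,t)\in\mathcal G,\tag{3}$$

*where $a$ and $b$ are the two marginals of $\Phi$ restricted to $\mathcal G$.*

*Proof.* Suppose more than $N/4=Dm/\theta$ steps end in unsafe states. Then we can greedily find $D/\theta$ non-overlapping stretches of $m$ steps, each starting in an unsafe state. By the strong Markov property, the probability that this happens on a generic walk is at most $(1-\theta)^{D/\theta}\le e^{-D}$.

So with probability at least $1/(5D)$, at least $N/4$ steps are good and end in a safe state. By stationarity, the pairs with these two properties have $\Phi$-mass at least $1/(20D)$.

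Start with those of positive mass. Whenever $0<a(s)<\pi(s)/D^2$, delete all pairs starting at $s$, and treat $b$ likewise. At most $2/D^2$ of the mass is deleted, so some pairs remain. Now (3) follows from (2). □

### Closing a Short Cycle

*Proof of Theorem 3.* Call a step *marked* if its pair of ends lies in $\mathcal G$. For states in the support of $b$, let $T(t,t')$ be the probability that the first marked step after starting at $t$ ends at $t'$. By recurrence, $T$ is stochastic.

Given that a marked step starts at $s$, it ends at $t'$ with probability at most $\Lambda b(t')$, by (3). So $T(t,t')\le\Lambda b(t')$. Conjugate $T$ by $\operatorname{diag}(\sqrt b)$ and apply Schur's inequality to its eigenvalues $\lambda$:

$$\sum_\lambda|\lambda|^2\le\sum_{t,t'}\frac{b(t)\,T(t,t')^2}{b(t')}\le\Lambda .$$

*A large trace.* We use Fejér's kernel, as in the classical power-sum method. Let $H=8\Lambda+1$ and $g(z)=\sum_{j=1}^{H-1}(1-j/H)z^j$, so that $g(1)=4\Lambda$.

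Non-negativity of the kernel gives $\operatorname{Re}g\ge-1/2$ on the unit circle, and hence on the disc. Also $|g(z)|\le2|z|$ for $|z|\le1/2$. Thus $\operatorname{Re}g(z)\ge-2|z|$ on the whole disc. Since 1 is an eigenvalue,

$$\sum_{j=1}^{H-1}(1-j/H)\operatorname{tr}T^{3j}=\sum_\lambda g(\lambda^3)\ge4\Lambda-2\Lambda .$$

The coefficients on the left sum to $4\Lambda$. So $\operatorname{tr}T^k\ge1/2$ for some $3\le k\le24\Lambda$.*Discarding bad loops.* A *loop* is a closed walk of states, divided into steps, in which exactly $k$ steps are marked, including the last. Its weight is the product of its transition probabilities. The loops have total weight $\operatorname{tr}T^k$.

Deleting the last step leaves the *opening* of the loop, a walk from some $t$ to some $s$. By (3), the deleted step has total weight

$$Q^2(s,t)\le\Lambda\,b(t)\cdot\frac{a(s)}{\pi(s)}.$$

Here $b(t)$ is the stationary probability that a marked step ends in $t$ at time 0. The factor $a(s)/\pi(s)$ is the probability that a step from $s$ is marked. So the loops with a given opening weigh at most $\Lambda$ times the probability that a marked step ends at time 0, the opening follows, and another marked step comes next. These events are disjoint for different openings.

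By Kac's formula and Markov's inequality, loops whose opening has more than $m$ steps weigh at most $\Lambda k/m$. Since $t$ is safe, the other loops with a non-generic opening weigh at most $\Lambda\theta$.

Rotating a loop to end at its next marked step is a weight-preserving bijection. Hence the loops for which some rotation has a long or non-generic opening weigh at most

$$k\Lambda(k/m+\theta)\le600/\Lambda<1/2 .$$

*The contradiction.* Some loop of positive weight therefore has at most $m+1$ steps, and all $k$ of its openings are generic. Each opening omits just one arc, and $k\geq3$. So any two arcs that are not cyclically consecutive lie in a common opening, and do not interact. The assignments of consecutive arcs agree, because the weight is positive.

All assignments on the loop thus extend to a single seed. Its output contains a closed directed walk with at most $2m+2<n$ arcs, so $S$ is not a single $n$-cycle. This contradicts soundness.

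Finally, a circuit of fan-in two and depth $d$ has locality at most $2^d$, so $d=\Omega(\log n)$. Conversely, order the elements by random keys, let $S$ be the cyclic successor, and mark the last element. This is sound and has depth $O(\log n)$ with fan-in two. □

## A Lower Bound for Three Variables

Write $x\prec y$ for $\neg(y\preceq x)$, and $x\approx y$ for $x\preceq y\wedge y\preceq x$. Let $\Gamma_\triangle$ be the universal closure of the following conditions, with all weights 1.

1. $x\preceq y\vee y\preceq x$, and $x\preceq y\wedge y\preceq z\to x\preceq z$.
2. If $x\approx y$, then $O(x)\leftrightarrow O(y)$, $E(x,z)\leftrightarrow E(y,z)$ and $E(z,x)\leftrightarrow E(z,y)$, for $E\in\{S,B,B',C,C'\}$.
3. $O(x)\to x\preceq y$, and $S(x,y)\to x\prec y\wedge\neg(x\prec z\wedge z\prec y)$.
4. For $E\in\{B,C\}$:
   - $O(y)\to\neg E'(x,y)$;
   - $S(y,z)\to(E'(x,z)\leftrightarrow E(x,y))$;
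   - $S(x,z)\to\big(E(z,y)\leftrightarrow(E(x,y)\oplus E'(x,y))\big)$.
5. $O(x)\to(B(x,y)\leftrightarrow O(y))$.
6. $Z_i(x,y,z)\to S(x,y)$ and $Z'_i(x,y)\to O(x)$ for $i\in[5]$, and $Z''_i(x,y,z)\to x\prec y$ for $i\in[11]$.

Call a model *standard* if $\preceq$ is a linear order, $S$ is its full successor relation, and $O$ marks its first element. For $u\in\mathbb F_2[X]$ of degree less than $n$, let $P_u(i,j)$ be the coefficient of $X^j$ in $(1+X)^iu$, for $0\le i,j<n$.

In a standard model, with elements indexed by rank, $B=P_1$ and $C=P_u$ for an arbitrary $u$. Condition 6 makes the standard models dominate without using an existential quantifier.

**Proposition 2.** *The models of $\Gamma_\triangle$ can be counted and uniformly sampled in polynomial time. All but an $O(n2^{-n})$ fraction are standard.*

*Proof.* The *shape* of a model lists the sizes $a_1,\dots,a_k$ of its $\approx$-classes, the consecutive classes linked by $S$, and a bit $o$ saying whether $O$ is nonempty. Let $e$ be the number of links. Put $g=k-e-o$ and $t=\sum_i\binom{a_i}2$.

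On the classes, the tables $B,B',C,C'$ have $4k^2$ entries. Order them row by row, with $E$ before $E'$ in each row. Conditions 4 and 5 define $k(4e+3o)$ distinct entries from earlier ones and leave the others free. So the number of models with a given shape is

$$\binom{n}{a_1,\dots,a_k}\,2^{\,k(4g+o)+n\left(5|S|+5|O|+11\binom n2-11t\right)}.$$

For fixed $k$, this is a product of factors involving only consecutive classes. Dynamic programming over $(i,\ a_i,\ a_1+\dots+a_i)$ therefore counts the models and samples a shape. The remaining choices are a uniform partition and independent bits.

With $a_0=1$, we have

$$|S|+|O|\le\sum_{i=1}^ka_{i-1}a_i-g\le\sum_{i=1}^ka_i^2-g=n+2t-g.$$

So a shape has at most $2^{-n(g+t)}$ times as many models as the standard shape, which has $g=t=0$.

A shape is specified by calling the gap before each of the $n$ positions linked, unlinked or tied, where the first gap is linked if $o=1$. At most $g+t$ gaps are not linked. Thus at most $(2n+1)^j$ shapes have $g+t=j$. Summing over $j\ge1$ completes the proof. □

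The *head* of $P_u$ is the list of the first $\lfloor n/2\rfloor$ coefficients of $u$.

**Lemma 6.** *Arrays $P_u,P_{u'}$ with different heads differ in at least $(n/4)^{\log3}$ entries.*

*Proof.* We first show that if $v(0)=1$, then the top-left $2^k\times2^k$ corner of $P_v$ contains at least $3^k$ ones. This is clear for $k=0$.

Write $v=a(X^2)+Xb(X^2)$. Splitting rows and columns by parity gives the corners of half the size for $a$, $b$, $a+Xb$ and $a+b$. Three of these four polynomials have constant term 1, so the claim follows by induction.

Now $u+u'=X^jv$ with $j<n/2$ and $v(0)=1$. Apply the claim with $n/4<2^k\le n/2$. □

**Theorem 4.** *There is an absolute constant $C_1$ such that, for all large $n$, every sampler for $\Gamma_\triangle$ of depth $d$ and size $s$ with*

$$\big(C_1(\log s+\log^2n)\big)^{d+4}\le n^{1/4}$$

*has error at least $1-2^{-n^{1/5}}$. For polynomial size and any fixed error in $(0,1)$, the optimal depth is $\Theta(\log n/\log\log n)$.*

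*Proof.* We first recover $P_u$ from a standard model. By Lucas's theorem, an element of positive rank has a power of two as its rank exactly when its $B$-row is true only at itself and at the first element. Moreover, if $w_k$ has rank $2^k$, then $B(x,w_k)$ is bit $k$ of the rank of $x$.

So $P_u(i,j)$ is computed by a DNF of size $n^{O(\log n)}$. Its terms guess the first element, the $\lceil\log n\rceil$ elements $w_0\prec w_1\prec\cdots$, and the elements of ranks $i$ and $j$.

Apply these DNFs to the sampler's output, obtaining an array $Y(\sigma)$ from the seed $\sigma$. Let $f(\sigma)$ say that $Y(\sigma)$ equals some $P_u$. This is a CNF in $Y$ that checks Pascal's rule. These $n^2+1$ functions have depth at most $d+4$ and size at most $s+n^{O(\log n)}$.

Call $\sigma$ *calm* if they all have sensitivity less than $4\sqrt n$ at $\sigma$. By (1) with $t=\lceil n^{1/4}\rceil$, a seed fails to be calm with probability at most $\eta=(n^2+1)2^{1-t}$.

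For a head $h$, let $A_h$ be the set of seeds for which $Y$ is some $P_u$ with head $h$. Consider the bit flips that take a calm seed out of $A_h$. Fewer than $4\sqrt n$ of them change $f$. Each of the others changes at least $(n/4)^{\log 3}$ entries of $Y$, by Lemma 6, while all flips together cause at most $4n^{5/2}$ entry changes. So at most

$$4\sqrt n\,\big(1+9n^{2-\log3}\big)\le n/8$$

flips leave $A_h$.

Call $h$ *light* if $\mathbb P[A_h]\le2^{-n/4}$, and let $\beta$ be the total probability of the sets $A_h$ with $h$ light. By edge isoperimetry, the seeds in each such set have at least $n/4$ outgoing flips on average. The seed has at most $s$ bits, so

$$\beta n/4\le\beta n/8+s\eta .$$

Hence $\beta\le8s\eta/n$.

At most $2^{n/4}$ heads are not light, and the head of a uniform standard model is uniform. By Proposition 2, a uniform model therefore decodes to some $P_u$ with a light head with probability $1-O(2^{-n/4})$. The sampler's output does so with probability $\beta$. Since $\log s\le n^{1/16}$, the error bound follows. For polynomial $s$, it gives $d=\Omega(\log n/\log\log n)$.

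For the matching upper bound, draw $u$ and compute each table entry as a parity of its coefficients. Parity has polynomial-size circuits of depth $O(\log n/\log\log n)$. Fill the free atoms of condition 6 with coins, and rename the elements by Lemma 1. The result is exponentially close to a uniform model, by Proposition 2. □

## Discussion and Conclusion

The sequential structure of the sampler of Wang et al. can be removed entirely, at the price of hard-wired tables and exponentially small error. We found two limits to this kind of improvement. With counting quantifiers, a tree constraint can raise the locality of sound sampling from polylogarithmic to polynomial. With a third variable, polynomial-size samplers can need nearly logarithmic depth.

Three questions remain open.

- Can the depth in Theorem 2 be made constant?
- Does Theorem 3 hold for samplers that occasionally output a non-model? Our proof uses soundness throughout.
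- Does polynomial locality already become necessary for $\mathbf{UFO}^2$ with a tree constraint, for instance for uniform labelled trees? Our proof needs the counting quantifiers to control both in-degrees and out-degrees.
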